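\documentclass[11pt]{article}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oB}{\mathring{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\large\bf Sharp error bounds for the $r$-convex hull\\ when a ball rolls only outside the support
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We study the $r$-convex hull $C_r$ as an estimator of a support $S$ that lies in a fixed cube of $\R^d$, is the closure of its interior, and satisfies only the outer half of the usual rolling condition with radius $\alpha$. Such a set is known to be $r$-convex for $r\le r_*$, where $r_*=\alpha/\sqrt3$ in the plane and $r_*=\alpha/2$ for $d\ge3$. We determine the loss for $r_*<r\le\alpha$. The largest possible volume of $C_r(S)\setminus S$ has exact order $(r-r_*)^q$, with $q=2$ in the plane and $q=4$ in every higher dimension. For $d\ge3$ no single set attains this order as $r\downarrow r_*$, and an integral test decides which lower bounds a single set can satisfy. For distributions with density bounded below, and deterministic radii $r_n\le\alpha$ with $nr_n^d/\log n\to\infty$, the worst-case expected distance in measure between $S$ and the $r_n$-convex hull of $n$ observations has exact order $r_n^{-(d-1)/(d+1)}n^{-2/(d+1)}+(r_n-r_*)_+^q$.

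\medskip
\noindent{\bf Keywords:} $r$-convex hull; Rolling condition; Exterior sphere condition; Set estimation; Distance in measure.

\noindent{\bf AMS subject classifications:} Primary 60D05; secondary 62G20, 52A30.

\section{Introduction}

The volume missed by the convex hull of a random sample has been studied since R\'enyi and Sulanke \cite{RS}. For $n$ uniform points in a convex body of $\R^d$ its worst-case order is $n^{-2/(d+1)}$, which is also the minimax rate, see \cite{MT,Brunel}. A support with holes or several components calls for a different estimator. If one removes the empty balls of radius $r$ instead of the empty half-spaces, the result is the $r$-convex hull, whose use in support estimation was analyzed in \cite{RC}. Pateiro-L\'opez and Rodr\'{\i}guez-Casal \cite{PR} proved that in the plane its expected error in measure is $O(r_n^{-1/3}n^{-2/3})$, for all radii $r_n\le\alpha$ that do not decrease too fast. They assumed that a ball of radius $\alpha$ rolls on both sides of the boundary of $S$. Under the same assumption the rate in $\R^d$ is $r_n^{-(d-1)/(d+1)}n^{-2/(d+1)}$, see \cite{APR}.

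The inner ball rules out every corner, even those of a convex polygon. We ask how far the theorem of \cite{PR} extends when only the outer ball is kept. The difficulty is that $S$ need no longer be $\alpha$-convex \cite{NST09,CFP}, so the estimator may cover points outside $S$. The radii for which this cannot happen have been studied in nonsmooth analysis, in terms of the complement of $S$, under the name of the union of uniform closed balls conjecture. Nour, Stern and Takche \cite{NST11} proved that the radius $\alpha/2$ always works. Nour and Takche \cite{NT} obtained the optimal planar radius $\alpha/\sqrt3$. Nour \cite{Nour} disproved the conjectured improvement on $\alpha/2$ in dimensions three and higher.

These results concern whether $C_r(S)\setminus S$ is empty. For the distance in measure we need its volume, since an excess smaller than the sampling error does no harm. We know of no earlier estimate of how this volume vanishes at the critical radius. A related question, on the largest ball in $C_r(S)\setminus S$, is raised in \cite[Remark 7]{Cotsakis}.

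We consider sets in a fixed cube that are the closure of their interior, and radii $r\le\alpha$. We show that the largest excess volume has order $(r-\alpha/\sqrt3)_+^2$ in the plane and $(r-\alpha/2)_+^4$ in every dimension $d\ge3$. In the second case we also prove an integral inequality which describes exactly how close one fixed set can come to the worst case. For densities bounded below we deduce the exact order of the maximal risk. In particular, the planar rate of \cite{PR} survives the removal of the inner ball if and only if $r_n\le\alpha/\sqrt3+O(n^{-1/3})$.

Section \ref{sec:def} fixes the setting and introduces the tools. Section \ref{sec:main} states the theorems, and Section \ref{sec:proofs} proves them.

\section{The estimator, the one-sided restriction and the tools}\label{sec:def}

\noindent{\it 2.1 The estimator}

Throughout, $d\ge2$ and $\mu$ is Lebesgue measure on $\R^d$. We write $B(x,r)$ and $\oB(x,r)$ for the closed and open balls, and $t_+=\max(t,0)$. The $r$-convex hull of a compact set $A$ is
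\[
C_r(A)=\R^d\setminus\bigcup\{\oB(z,r):\ \oB(z,r)\cap A=\emptyset\},
\]
and $A$ is $r$-convex if $C_r(A)=A$. The hull increases with $A$ and with $r$, and it is contained in the convex hull $\conv A$.

Let $\mathcal X_n$ consist of $n$ independent observations from a distribution $P_X$ with support $S$. The estimator is $S_n=C_{r_n}(\mathcal X_n)$, and its error is
\[
d_\mu(S,S_n)=\mu(S\setminus S_n)+\mu(S_n\setminus S).
\]
The second term is at most $V_S(r_n)$, where
\[
V_S(r)=\mu(C_r(S)\setminus S)
\]
will be called the excess volume.

\medskip
\noindent{\it 2.2 The shape restriction}

Fix $\alpha>0$ and $\ell\ge6\alpha$. Let $\mathcal S$ be the class of nonempty compact sets $S\subset[-\ell,\ell]^d$ that are the closure of their interior and satisfy the following condition.
\begin{enumerate}
\item[(O)] Each $p\in\partial S$ lies on the boundary of an open ball of radius $\alpha$ that misses $S$.
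\end{enumerate}
For such sets, (O) says that a ball of radius $\alpha$ rolls freely in $\overline{S^c}$ in the sense of \cite{PR}. Thus $\mathcal S$ contains the subsets of the cube that satisfy the two-sided condition of that paper. It also contains all convex bodies in the cube. Some assumption on the interior is needed, because an arbitrarily small sphere satisfies (O). We put
\[
(r_*,q)=(\alpha/\sqrt3,\,2)\quad\text{if } d=2,\qquad (r_*,q)=(\alpha/2,\,4)\quad\text{if } d\ge3 .
\]

Fix also $0<\delta\le(2\ell)^{-d}$. Let $\mathcal P$ be the class of distributions $P_X$ with support $S\in\mathcal S$ such that $P_X(A)\ge\delta\mu(A\cap S)$ for all Borel sets $A$. It contains the uniform distribution on every $S\in\mathcal S$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d,\alpha,\ell$ and, in probabilistic statements, on $\delta$. The letter $C$ denotes such a constant.

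\medskip
\noindent{\it 2.3 Tools: empty balls and approximate subgradients}

In this subsection and in the proofs we rescale so that $\alpha=1$. For $S\in\mathcal S$ and $p\in\partial S$ let
\[
Z=\{c:\ \dist(c,S)\ge1\},\qquad N(p)=\{\nu:\ \|\nu\|=1,\ p+\nu\in Z\}.
\]
So $Z$ is the set of centres of empty unit balls. By (O), the compact set $N(p)$ is nonempty. We treat $S$ and $Z$ together through the convex function
\begin{equation}\label{eq:F}
F(y)=\|y\|^2-\frac{\dist(y,S)^2+\dist(y,Z)^2}{2}
=\sup_{p\in S,\ c\in Z}\Big(\ip{y}{p+c}-\frac{\|p\|^2+\|c\|^2}{2}\Big).
\end{equation}
For $\eta>0$ and $\rho(x)=\dist(x,S)$, define the set of approximate subgradients
\begin{equation}\label{eq:Delta}
\Delta(x,\eta)=\{w:\ F(y)\ge F(x)+\ip{w}{y-x}-3\eta\rho(x)^2\ \text{ for all } y\in\R^d\}.
\end{equation}
This set is compact and convex. A change of origin adds an affine function to $F$, and so only translates it. Since $|F|\le C$ within distance one of the cube, $\Delta(x,\eta)\subset B(0,C)$ for $x$ in the cube and $\eta\le1$.

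Our main geometric step shows that $\Delta(x,\eta)$ is wide in three independent directions when $\eta$ is small and $x\in C_{1/2+\eta}(S)\setminus S$. A convex function can have such wide sets of approximate subgradients only on a set of small volume.

\section{Main results}\label{sec:main}

The first theorem gives the order of the excess volume.

\begin{theorem}\label{th:bias}
For $d\ge2$ and $0<r\le\alpha$,
\[
\sup_{S\in\mathcal S}V_S(r)\asymp(r-r_*)_+^q .
\]
If $d=2$, one set $S\in\mathcal S$ gives the lower bound for all these $r$.
\end{theorem}

\begin{remark}
We claim no novelty for the values of $r_*$, for which we refer to \cite{NST11,NT,Nour}, although our proofs recover them. What is new is the order above $r_*$. The exponent $4$ can be read from the example. Put $\alpha=1$ and $\eta=r-1/2$. A flat tetrahedron of width about $\sqrt\eta$ and height about $\eta$ traps a volume of order $\eta^5$, and about $1/\eta$ of them fit side by side. The upper bound says that no other arrangement, in any fixed dimension, traps a volume of larger order.
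\end{remark}

For $d\ge3$ the worst set has to change with $r$. The next theorem says what a fixed set can do.

\begin{theorem}\label{th:test}
Let $d\ge3$. Then
\begin{equation}\label{eq:dini}
\sup_{S\in\mathcal S}\int_0^{\alpha/2}\frac{V_S(\alpha/2+\eta)}{\eta^5}\,d\eta<\infty .
\end{equation}
Moreover, let $\varphi:(0,\alpha/2]\to[0,\infty)$ be nondecreasing. There is an $S\in\mathcal S$ with $V_S(\alpha/2+\eta)\ge\varphi(\eta)$ for all sufficiently small $\eta>0$ if and only if $\int_0^{\alpha/2}\varphi(\eta)\eta^{-5}d\eta<\infty$.
\end{theorem}

\begin{remark}
In particular $V_S(\alpha/2+\eta)=o(\eta^4)$ for every fixed $S\in\mathcal S$. The excess of a fixed set can stay above $\eta^4/\log^2(1/\eta)$ for all small $\eta$, but not above $\eta^4/\log(1/\eta)$.
\end{remark}

The last theorem returns to the estimator. Its lower bound does not follow from Theorem \ref{th:bias} alone, because the sample has to reach the very thin parts of $S$ that create the excess.

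\begin{theorem}\label{th:risk}
Let $d\ge2$, and let $0<r_n\le\alpha$ be deterministic with $nr_n^d/\log n\to\infty$. For all sufficiently large $n$,
\begin{equation}\label{eq:risk}
\sup_{P_X\in\mathcal P}\E\,d_\mu(S,S_n)\asymp r_n^{-\frac{d-1}{d+1}}n^{-\frac{2}{d+1}}+(r_n-r_*)_+^q .
\end{equation}
The lower bound holds already for uniform distributions on sets of $\mathcal S$ that contain a ball of radius $\alpha$. If $d=2$, it holds for one such distribution that does not depend on $n$.
\end{theorem}

\begin{remark}
For these sequences, the rate of \cite{PR,APR} therefore holds uniformly over $\mathcal P$ if and only if
\[
r_n\le\frac{\alpha}{\sqrt3}+O(n^{-1/3})\quad(d=2),\qquad
r_n\le\frac\alpha2+O\big(n^{-1/(2d+2)}\big)\quad(d\ge3).
\]
The densities in the lower bound are uniformly bounded above as well as below. The supports are disconnected. We do not determine the worst case among connected supports, nor the best constants.
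\end{remark}

\section{Proofs}\label{sec:proofs}

Recall that $\alpha=1$.

\subsection*{Proof of Theorem \ref{th:bias}}

The upper bounds are Propositions \ref{pr:plane} and \ref{pr:space}, and the examples come after them. We start with two lemmas valid in all dimensions. The first is where we use that $S$ is the closure of its interior.

\begin{lemma}\label{le:normal}
Let $S\in\mathcal S$, let $z\notin S$, and let $p$ be a nearest point of $S$ to $z$. If $\ip{v}{z-p}\ge0$, then $\ip{v}{\nu}\ge0$ for some $\nu\in N(p)$. Consequently $\theta(z-p)\in\conv N(p)$ for some $\theta\ge0$.
\end{lemma}

\begin{proof}
Since $N(p)$ is compact, we may assume $\ip{v}{z-p}>0$. Then $p+sv\notin S$ for all small $s>0$. Take interior points $y_k$ of $S$ tending to $p$, and let $s_k>0$ be the largest number such that the segment $[y_k,y_k+s_kv]$ lies in $S$. Then $s_k\to0$, and $b_k=y_k+s_kv\in\partial S$. Choose $\nu_k\in N(b_k)$. As $b_k-sv\in S$ for small $s>0$, we have $\|sv+\nu_k\|\ge1$ for these $s$, and so $\ip{v}{\nu_k}\ge0$. Any limit point of $(\nu_k)$ lies in $N(p)$, which proves the first claim.

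If $\conv N(p)$ missed the ray $\{\theta(z-p):\theta\ge0\}$, strict separation would give a vector $v$ contradicting the first claim.
\end{proof}

Suppose that a point of $C_r(S)\setminus S$ has been taken as the origin, and let $\rho=\dist(0,S)>0$. The function
\[
\Phi(z)=\dist(z,S)^2-\|z\|^2=\min_{p\in S}\big(\|p\|^2-2\ip pz\big)
\]
is concave, and $\Phi(0)=\rho^2$. No empty open ball of radius at least $r$ contains the origin. Hence
\begin{equation}\label{eq:Phi}
\Phi(z)>0\quad\Longrightarrow\quad\|z\|<\dist(z,S)<r .
\end{equation}

\begin{lemma}\label{le:depth}
Let $S\in\mathcal S$, $r\le1$ and $0\in C_r(S)\setminus S$. Then $\eta=r-1/2$ is positive, and
\begin{equation}\label{eq:power}
\|c\|^2-1\ge(1-4\eta)\rho^2\qquad\text{for all } c\in Z .
\end{equation}
If $\eta\le1/32$, then $\rho^2\le5\eta$.
\end{lemma}

\begin{proof}
Let $c\in Z$. Then $\Phi(c)\ge1-\|c\|^2$. By (\ref{eq:Phi}), $\|c\|\ge1$ and $\Phi(rc/\|c\|)\le0$. Concavity on the segment $[0,c]$ gives
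\begin{equation}\label{eq:power2}
\|c\|^2-1\ge(\|c\|/r-1)\rho^2\ge(1/r-1)\rho^2 .
\end{equation}
Let $p\in S$ have norm $\rho$. By Lemma \ref{le:normal} there is $\nu\in N(p)$ with $\ip p\nu\le0$. For $c=p+\nu$ we have $\|c\|^2-1\le\rho^2$, so (\ref{eq:power2}) gives $\|c\|\le2r$ and then
\[
(1/r-1)\rho^2\le4r^2-1 .
\]
This is impossible for $r\le1/2$. The other claims follow from $1/r-1\ge1-4\eta$ and $4r^2-1=4\eta(1+\eta)$.
\end{proof}

In the plane the excess lies in a bounded number of nearly equilateral triangles. The next proposition is a quantitative form, for the class $\mathcal S$, of the theorem of \cite{NT}.

\begin{proposition}\label{pr:plane}
If $d=2$, then $V_S(r)\lesssim(r-1/\sqrt3)_+^2$ for $S\in\mathcal S$ and $0<r\le1$.
\end{proposition}

\begin{proof}
Put $\eta=r-1/\sqrt3$. Since $V_S\le(2\ell)^2$, we may assume that $\eta$ is below a small absolute constant, and in particular that $r<1/\sqrt2$. Consider a disc $D=\oB(z,R)$ that misses $S$, with $R<r$, such that $\Gamma=\partial D\cap S$ has at least two points.

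\emph{Normals at a contact point.} Let $p\in\Gamma$ and $u=(z-p)/R$. We have $u\notin N(p)$, because $\oB(p+u,1)$ contains $\Gamma\setminus\{p\}$. Turning from $u$ counterclockwise and clockwise, let $\nu^+$ and $\nu^-$ be the first elements of $N(p)$ that we meet, at angles $b^+,b^->0$. By Lemma \ref{le:normal}, every closed half-circle containing $u$ meets $N(p)$. Therefore
\begin{equation}\label{eq:gap}
b^++b^-\le\pi .
\end{equation}
Let $p'\in\Gamma\setminus\{p\}$. Write $\psi'$ for the signed angle from $u$ to $p'-p$, and put $\lambda'=\|p'-p\|=2R\cos\psi'$ and $\omega'=\arccos(\lambda'/2)$. Then $\omega'>|\psi'|$. No element of $N(p)$ has its angle in the interval $(\psi'-\omega',\psi'+\omega')$, since the corresponding unit disc would contain $p'$. This interval contains $0$, so
\begin{equation}\label{eq:angles}
b^+\ge\omega'+\psi',\qquad b^-\ge\omega'-\psi' .
\end{equation}

\emph{Three contact points.} Suppose that $\Gamma$ contains three distinct points $p,p',p''$. Label them so that the largest angle $A$ of their triangle is at $p$, and $A=\psi'-\psi''$. The longest side has length $2R\sin A$. By (\ref{eq:gap}) and (\ref{eq:angles}),
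\[
A\le\pi-\omega'-\omega''=\arcsin\frac{\lambda'}2+\arcsin\frac{\lambda''}2\le2\arcsin(R\sin A).
\]
Thus $\cos(A/2)\ge1/(2R)$. Since $A\ge\pi/3$, we get $1/\sqrt3\le R<r$, so $\eta>0$, and all three angles equal $\pi/3+O(\eta)$. Also $A<\pi/2$, so $\Gamma$ cannot have a fourth point. Call $\conv\Gamma$ a contact triangle.

The contact triangles of two different discs lie on opposite sides of the radical axis of the discs. Hence contact triangles have disjoint interiors. They lie in the cube and have area bounded below, so there are at most $C$ of them.

\emph{The contact triangles cover the excess.} Take a point of $C_r(S)\setminus S$ as the origin. By (\ref{eq:Phi}), the maximizers of $\Phi$ form a nonempty compact convex set. Let $z$ be an extreme point of this set, and $R=\dist(z,S)<r$. The superdifferential of $\Phi$ at $z$ is $-2\conv\Gamma$, where $\Gamma$ is the set of nearest points of $S$ to $z$. Hence $0\in\conv\Gamma$, and $\Gamma$ has at least two points. It remains to exclude $\Gamma=\{p,p'\}$.

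In that case let $v$ be a limit of directions $(y-p)/\|y-p\|$ with $y\in S$, $y\to p$. It has nonpositive scalar product with $u$, $\nu^+$ and $\nu^-$. As $0<b^\pm<\pi$, this forces $\ip vu<0$. By compactness, $\ip{y-p}{z'-p}\le0$ for all $y\in S$ near $p$ and all $z'$ near $z$. The same holds at $p'$, and the rest of $S$ is at positive distance from $B(z,R)$. So, for $z'$ near $z$ on the perpendicular bisector of $[p,p']$, the open disc with centre $z'$ and radius $\|z'-p\|$ misses $S$. Since $0\in[p,p']$, we have $\ip{p}{z'-z}=0$, and therefore $\Phi(z')=\Phi(z)$. This contradicts the extremality of $z$. In particular the excess is empty if $\eta\le0$.

\emph{The excess in one triangle.} Let $p_1,p_2,p_3$ be the vertices of a contact triangle, and now take the centre of its disc as the origin. At each vertex the angles in (\ref{eq:angles}) are $\psi'=\pm\pi/6+O(\eta)$ and $\omega'=\pi/3+O(\eta)$. With (\ref{eq:gap}) this gives $b^\pm=\pi/2+O(\eta)$. The three centres $c_i=p_i+\nu_i^+$ thus satisfy $\|c_i\|^2=4/3+O(\eta)$, and their mutual angles are $2\pi/3+O(\eta)$.

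For $0\le s\le1$, the open disc
\[
\{y:\ (1-s)(\|y\|^2-R^2)+s(\|y-c_i\|^2-1)<0\}
\]
misses $S$. Its squared radius is
\[
(1-s)R^2+s-s(1-s)\|c_i\|^2=\tfrac13(1-2s+4s^2)+O(\eta),
\]
which is at least $r^2$ for $s=1/2+C\eta$ with $C$ large enough. A point $x\in C_r(S)$ of the triangle lies outside these three discs, so $\ip{x}{c_i}\le\|x\|^2+O(\eta)$ for each $i$. For some $i$ we also have $\ip{x}{c_i}\ge\|x\|/\sqrt3-O(\eta)$. Hence
\[
\|x\|\,(1/\sqrt3-\|x\|)\le C\eta .
\]
So $x$ is within $O(\eta)$ of the centre or of the circumscribed circle. In the second case it is within $O(\eta)$ of a vertex. Each triangle therefore contributes an area $O(\eta^2)$.
\end{proof}

We turn to $d\ge3$. Write $G(\eta)=C_{1/2+\eta}(S)\setminus S$. In the next two lemmas the origin is a point of $G(\eta)$, with $S\in\mathcal S$ and $0<\eta\le1/64$. We use the notation
\[
\varepsilon=\eta\rho^2,\qquad e(p)=\|p\|^2-\rho^2\quad(p\in S),\qquad e^*(c)=\|c\|^2-1-\rho^2+4\varepsilon\quad(c\in Z).
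\]
Both $e$ and $e^*$ are nonnegative, the latter by (\ref{eq:power}).

\begin{lemma}\label{le:two}
Let $z\notin S$ with $\|z\|\le1$, and let $p$ be a nearest point of $S$ to $z$. Suppose that $\ip pz\le\rho^2/2$ and $e(p)\le K\varepsilon$, where $(K+4)\eta\le1/16$. Then there is a random vector $\xi$, with finitely many values in $p+N(p)$, such that
\begin{equation}\label{eq:mean}
\E\,e^*(\xi)\le(K+4)\varepsilon,\qquad \E\,\xi=p+\theta(z-p),\qquad 0\le\theta\le(K+4)\eta .
\end{equation}
Moreover, $p+N(p)$ contains two points at distance at least $1$ from each other at which $e^*\le8(K+4)\varepsilon$.
\end{lemma}

\begin{proof}
Lemma \ref{le:normal} gives $\xi=p+\nu$ with $\E\nu=\theta(z-p)$ and $\theta\ge0$. Since $e^*(\xi)=e(p)+4\varepsilon+2\ip p\nu$,
\[
0\le\E\,e^*(\xi)\le(K+4)\varepsilon-\theta\rho^2 .
\]
This proves (\ref{eq:mean}). As $\|z-p\|\le\|z\|+\rho\le2$, it also gives $\|\E\nu\|\le1/8$.

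Call a value of $\nu$ good if $e^*(p+\nu)\le8(K+4)\varepsilon$. By Markov's inequality, the good values have probability at least $7/8$. Fix one of them, $\nu_0$. If every good value had scalar product more than $1/2$ with $\nu_0$, then $\ip{\E\nu}{\nu_0}\ge7/16-1/8>1/8$, which is impossible. So some good value is at distance at least $1$ from $\nu_0$.
\end{proof}

The next lemma is the core of the argument. It shows that the points and centres at which $e$ and $e^*$ are small cannot all be close to a two-dimensional plane.

\begin{lemma}\label{le:wide}
Let $d\ge3$. There are $\gamma,\eta_0>0$, depending only on $d$, with the following property. If $\eta\le\eta_0$ and $0\in G(\eta)$, then $\Delta=\Delta(0,\eta)$ contains a three-dimensional ellipsoid with semiaxes $\gamma$, $\gamma\rho$, $\gamma\rho$.
\end{lemma}

\begin{proof}
\emph{Step 1: the long axis.} By (\ref{eq:F}) and (\ref{eq:power}), for $p\in S$ and $c\in Z$,
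\[
F(y)\ge F(0)+\ip{p+c}{y}-\tfrac12\big(e(p)+e^*(c)\big)\qquad\text{for all } y .
\]
Choose $p_0\in S$ of norm $\rho$. By Lemma \ref{le:normal}, choose $c_0\in p_0+N(p_0)$ with $e^*(c_0)\le4\varepsilon$. Put $w_0=p_0+c_0$. Convex combinations of the displayed inequalities give
\begin{equation}\label{eq:inDelta}
\begin{aligned}
w_0+t(p-p_0)\in\Delta&\quad\text{for } 0\le t\le(1+e(p)/\varepsilon)^{-1},\\
w_0+t(c-c_0)\in\Delta&\quad\text{for } 0\le t\le(1+e^*(c)/\varepsilon)^{-1}.
\end{aligned}
\end{equation}
Lemma \ref{le:two}, with $z=0$ and $K=0$, gives $c_+,c_-\in p_0+N(p_0)$ such that $\|c_+-c_-\|\ge1$ and $e^*(c_\pm)\le32\varepsilon$. Hence $\Delta$ has diameter at least $1/33$.

By John's theorem \cite{John}, applied in the affine hull of $\Delta$, there is an ellipsoid contained in $\Delta$ whose dilation by the factor $d$ about its centre contains $\Delta$. Let $a_1\ge\dots\ge a_d\ge0$ be its semiaxes. We have $a_1\ge1/(66d)$, and it remains to bound $a_3/\rho$ from below.

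Suppose that no such bound holds. Then there is a sequence of configurations along which $\eta\to0$ and $\kappa:=2da_3/\rho\to0$. All asymptotic notation below refers to this sequence. Let $\Pi$ be the linear plane spanned by the first two axes, and let $Q$ be the orthogonal projection onto $\Pi^\perp$. By (\ref{eq:inDelta}), for all $p\in S$ and $c\in Z$,
\begin{equation}\label{eq:flat}
\|Q(p-p_0)\|\le\kappa\rho\Big(1+\frac{e(p)}\varepsilon\Big),\qquad
\|Q(c-c_0)\|\le\kappa\rho\Big(1+\frac{e^*(c)}\varepsilon\Big).
\end{equation}
Put $L=(\eta+\kappa)^{-1/3}$. Then $L\to\infty$, while $L^2\eta$, $L^2\kappa$ and, by Lemma \ref{le:depth}, $L\rho$ tend to zero. Call $p\in S$ a tight point if $e(p)\le L^2\varepsilon$, and $c\in Z$ a tight centre if $e^*(c)\le L^2\varepsilon$. Put $s(p,c)=\|p-c\|^2-1\ge0$. Uniformly over tight points and centres,
\begin{equation}\label{eq:tight}
\|p\|^2=\rho^2+o(\rho^2),\quad \|c\|^2=1+\rho^2+o(\rho^2),\quad \ip pc=\rho^2-\tfrac12s(p,c)+o(\rho^2).
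\end{equation}

\emph{Step 2: finding tight points.} Let $c\in\{c_0,c_+,c_-\}$ and $\|v\|\le\rho$. We claim that there is a tight point $p$ with
\begin{equation}\label{eq:find}
s(p,c)=o(\rho^2),\qquad\ip pv\le o(\rho^2),
\end{equation}
such that $p+N(p)$ contains two tight centres at distance at least $1$ from each other.

Put $\tau=L^2\eta$, $\sigma=L\eta$ and $z=\tau c-\sigma v$, and let $p$ be a nearest point of $S$ to $z$. Define $t\in(0,1)$ by $(1-t)(1-\tau)=1/2-2\eta$. The point
\[
(1-t)z+tc=(1/2+2\eta)c-(1-t)\sigma v
\]
has norm at least $1/2+2\eta-L\eta\rho\ge1/2+\eta$. So $\Phi$ is nonpositive there, by (\ref{eq:Phi}). Since $\Phi$ is concave and $-\Phi(c)\le\|c\|^2-1=\rho^2+O(\varepsilon)$,
\[
\Phi(z)\le\frac t{1-t}(\|c\|^2-1)=(1-2\tau)\rho^2+O(\varepsilon).
\]
On the other hand,
\begin{align*}
\Phi(z)&=\|p\|^2-2\tau\ip pc+2\sigma\ip pv\\
&=(1-2\tau)\rho^2+(1-\tau)e(p)+\tau s(p,c)+2\sigma\ip pv+O(\tau\varepsilon).
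\end{align*}
Comparing the two displays, we obtain
\begin{equation}\label{eq:penalty}
(1-\tau)e(p)+\tau s(p,c)+2\sigma\ip pv\le O(\varepsilon).
\end{equation}
The first two terms are nonnegative, so $\ip pv\le O(\rho^2/L)$. Also $|\ip pv|\le\rho\|p\|\le\rho^2+e(p)/2$, and (\ref{eq:penalty}) gives
\[
(1-\tau-\sigma)e(p)+\tau s(p,c)=O(L\varepsilon).
\]
Thus $e(p)=O(L\varepsilon)$ and $s(p,c)=O(\rho^2/L)$. So $p$ is tight and (\ref{eq:find}) holds.

By (\ref{eq:tight}), $\ip pz=\tau\ip pc-\sigma\ip pv=o(\rho^2)$. In particular $z\ne p$, so $z\notin S$. Lemma \ref{le:two} now applies with $K=O(L)$ and provides the two tight centres.

\emph{Step 3: reduction to angles in $\Pi$.} Average the second inequality of (\ref{eq:flat}) over the random centre in (\ref{eq:mean}), for $z=0$, $p=p_0$ and $K=0$. This gives
\[
\|Q(p_0-c_0)\|\le5\kappa\rho+4\eta\rho=o(\rho).
\]
By (\ref{eq:flat}), the image under $Q$ of every tight point and every tight centre is then $Qp_0+o(\rho)$. Apply Step 2 with $c=c_0$ and $v=Qp_0$. The resulting point satisfies
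\[
\|Qp_0\|^2+o(\rho^2)=\ip{p}{Qp_0}\le o(\rho^2).
\]
Hence all tight points and centres are within $o(\rho)$ of $\Pi$.

Let $\angle(p,c)\in[0,\pi]$ be the angle between the projections onto $\Pi$ of a tight point and a tight centre. These projections have lengths $\rho(1+o(1))$ and $1+o(1)$, and their scalar product is $\ip pc+o(\rho^2)$. From (\ref{eq:tight}) we get
\begin{align}
\angle(p,c)&\ge\pi/2-\rho-o(\rho)&&\text{always},\label{eq:ang1}\\
\angle(p,c)&=\pi/2-\rho+o(\rho)&&\text{if } s(p,c)=o(\rho^2).\label{eq:ang2}
\end{align}

\emph{Step 4: the contradiction.} Measure polar angles in $\Pi$ from the projection of $p_0$. All angles in this step are given up to $o(\rho)$. The centres $c_\pm$ satisfy (\ref{eq:ang2}) with $p_0$, and they are at least $1$ apart. After relabelling, their polar angles are $\pm(\pi/2-\rho)$.

Step 2, with $c=c_\pm$ and $v=p_0$, gives tight points $p_\pm$. By (\ref{eq:ang2}), the polar angle of $p_\pm$ is either $0$ or $\pm(\pi-2\rho)$. The first value is excluded by $\ip{p_\pm}{p_0}\le o(\rho^2)$. So $p_+$ has polar angle $\pi-2\rho$, and $p_-$ has polar angle $\pi+2\rho$.

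The two tight centres in $p_++N(p_+)$ are at least $1$ apart, so their polar angles are $\pi-2\rho\pm(\pi/2-\rho)$, one for each sign. The centre at $3\pi/2-3\rho$ makes the angle $\pi/2-5\rho$ with $p_-$. This contradicts (\ref{eq:ang1}).
\end{proof}

To pass from width to volume we use the polarity between approximate subgradients and sections of a convex function. This device is familiar from the theory of the Monge--Amp\`ere equation, see \cite{Gutierrez}. We apply it on three-dimensional slices. We also show that points at very different distances from $S$ use disjoint sets of subgradients, which allows us to sum over scales.

\begin{proposition}\label{pr:space}
Let $d\ge3$. There is $\eta_0>0$, depending only on $d$, such that, with $\eta_m=2^{-m}\eta_0$,
\[
\sum_{m\ge0}\eta_m^{-4}\,\mu(G(\eta_m))\le C\qquad\text{for all } S\in\mathcal S .
\]
\end{proposition}

\begin{proof}
Fix finitely many three-dimensional linear subspaces $W_j$, with orthogonal projections $\pi_j$, such that every three-dimensional subspace $W$ admits a $j$ with $\|\pi_jw\|\ge\|w\|/2$ on $W$. Write $|\cdot|$ for three-dimensional volume.

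For $\eta\le\eta_0$, let $G_j(\eta)$ be the set of $x\in G(\eta)$ for which
\[
\pi_j\Delta(x,\eta)\supset y_0+2M
\]
for some $y_0\in W_j$ and some ellipsoid $M\subset W_j$, centred at $0$, with
\begin{equation}\label{eq:M}
M\supset W_j\cap B(0,\gamma_1\rho(x)),\qquad |M|\ge\gamma_1\rho(x)^2 .
\end{equation}
By Lemma \ref{le:wide}, these sets cover $G(\eta)$ if $\gamma_1=\gamma_1(d)>0$ is small enough. Each is relatively closed in $G(\eta)$, by compactness and the continuity of $F$ and $\rho$, and so is a Borel set. Decrease $\eta_0$ so that $\eta_0\le\min(\gamma_1/12,1/64)$.

Fix $j$ and a translate $H$ of $W_j$. To each pair $(x,\eta)$ with $x\in G_j(\eta)\cap H$ attach such $y_0$ and $M$, and let $Y$ be the relative interior of $y_0+M$. Suppose that the sets $Y$ and $Y'$ of two pairs $(x,\eta)$ and $(x',\eta')$ share a point $y$. Since $x'-x\in W_j$, definition (\ref{eq:Delta}) gives, for every $w\in M$,
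\begin{align*}
F(x')&\ge F(x)+\ip{y+w}{x'-x}-3\eta\rho(x)^2,\\
F(x)&\ge F(x')+\ip{y}{x-x'}-3\eta'\rho(x')^2 .
\end{align*}
Adding these, we find
\begin{equation}\label{eq:polar}
\ip{w}{x'-x}\le3\eta\rho(x)^2+3\eta'\rho(x')^2\qquad\text{for all } w\in M .
\end{equation}

Say that $x$ has level $k$ if $2^{-k-1}<\rho(x)\le2^{-k}$. Let $U_k$ be the union of the sets $Y$ over all pairs $(x,\eta)$ with $x$ of level $k$. It is an open subset of $W_j\cap B(0,C)$. If $Y$ meets $Y'$ and $\rho(x')\le\rho(x)$, then (\ref{eq:M}) and (\ref{eq:polar}) give
\[
\|x'-x\|\le6\eta_0\rho(x)/\gamma_1\le\rho(x)/2,
\]
so that $\rho(x')\ge\rho(x)/2$. Hence $U_k\cap U_{k'}=\emptyset$ when $k'\ge k+2$, and
\begin{equation}\label{eq:sumU}
\sum_k|U_k|\le C .
\end{equation}

Now fix $\eta$ and $k$. Among the points of level $k$ in $G_j(\eta)\cap H$, choose a maximal family $x_i$ whose sets $Y_i$ are disjoint. It is finite by (\ref{eq:M}). By maximality and (\ref{eq:polar}), the points of level $k$ in $G_j(\eta)\cap H$ are covered by the sets $x_i+6\eta4^{-k}M_i^\circ$, where $M_i^\circ$ is the polar of $M_i$ in $W_j$. For an ellipsoid, $|M_i|\,|M_i^\circ|=(4\pi/3)^2$. Using (\ref{eq:M}) again,
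\[
|6\eta4^{-k}M_i^\circ|\lesssim\frac{\eta^34^{-3k}}{|M_i|^2}\,|Y_i|\lesssim\eta^34^{-k}|Y_i| .
\]
The $Y_i$ are disjoint subsets of $U_k$. By Lemma \ref{le:depth}, only levels with $4^{-k}<20\eta$ occur. Therefore
\[
|G_j(\eta)\cap H|\lesssim\eta^3\sum_{k:\,4^{-k}<20\eta}4^{-k}|U_k| .
\]
It follows from (\ref{eq:sumU}) that
\[
\sum_m\eta_m^{-4}|G_j(\eta_m)\cap H|\lesssim\sum_k4^{-k}|U_k|\sum_{m:\,20\eta_m>4^{-k}}\eta_m^{-1}\le40\sum_k|U_k|\le C .
\]
To finish, integrate over the translates $H$ that meet the cube, and sum over $j$.
\end{proof}

The function $V_S$ is nondecreasing and bounded by $(2\ell)^d$, and it vanishes on $(0,1/2]$ by Lemma \ref{le:depth}. So Proposition \ref{pr:space} gives the upper bound of Theorem \ref{th:bias} for $d\ge3$.

Both lower bounds rest on the following lemma. The tolerance $\zeta$ will be used for Theorem \ref{th:risk}.

\begin{lemma}\label{le:trap}
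Let $0<\rho\le t<r\le1$. Let $P$ be a finite subset of $\partial B(0,\rho)$ such that $T=\conv P$ contains $B(0,\rho^2/(2t))$. Put
\[
\beta=\frac{r-t}4,\qquad\zeta=\frac{\beta\rho^2}{2t}.
\]
If $\dist(z,P)\ge r-\zeta$, then $\oB(z,r)$ misses $\beta T$. In particular $\beta T\subset C_r(P)$.
\end{lemma}

\begin{proof}
Put $r'=r-\zeta$, so that $r'\ge t+3\beta$. If $\oB(z,r)$ meets $\beta T$, then $\oB(z,r')$ contains a point $x$ of $\beta T+B(0,\zeta)\subset2\beta T$. Let $p\in P$ maximize $\ip pz$, and call the maximum $h$. Then $h\ge\|z\|\rho^2/(2t)$ and $\ip xz\le2\beta h$. The inequality $\|x-z\|<\|p-z\|$ gives $2(1-2\beta)h<\rho^2$. Hence $\|z\|<t/(1-2\beta)<r'$. On the other hand,
\[
r'^2\le\|p-z\|^2\le\rho^2+\|z\|^2-\|z\|\rho^2/t .
\]
The right side is a convex function of $\|z\|$, and it is less than $r'^2$ both at $0$ and at $r'$. This is a contradiction.
\end{proof}

\emph{The planar example.} We use three mutually tangent discs, which is in essence the example of \cite{NST09}. Let $\rho=1/\sqrt3$, and let $P=\{p_1,p_2,p_3\}$ be the vertex set of an equilateral triangle inscribed in $\partial B(0,\rho)$. Define
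\begin{equation}\label{eq:three}
S=\{y:\ \rho\le\|y\|\le1\}\setminus\bigcup_{i=1}^3\oB(-2p_i,1).
\end{equation}
A point of norm $u\in[\rho,1]$ belongs to $S$ exactly when its angle with some $p_i$ is at most
\[
\frac\pi3-\arccos\Big(\frac14\Big(\frac u\rho+\frac\rho u\Big)\Big)\asymp(u-\rho)^2 .
\]
So $S$ is the closure of its interior and meets $\partial B(0,\rho)$ only in $P$. Moreover,
\begin{equation}\label{eq:cusp}
\mu(S\cap B(p_i,\zeta))\gtrsim\zeta^3\qquad(0<\zeta\le1).
\end{equation}
Every boundary point lies on one of the three removed circles or on $\partial B(0,1)$, so (O) holds. For $r=\rho+\eta\le1$, apply Lemma \ref{le:trap} with $t=\rho$. The triangle $(\eta/4)T$ lies in $C_r(S)\setminus S$, and hence $V_S(r)\gtrsim\eta^2$.

\emph{The examples for $d\ge3$.} Simplices also underlie the counterexample of \cite{Nour}. Here we need many flat tetrahedra, possibly of different sizes, that do not obstruct one another's balls.

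\begin{proposition}\label{pr:example}
Let $d\ge3$ and $a_k=2^{-k}$. Let $N_k$, $k\ge5$, be nonnegative integers, not all zero, with $\sum_kN_k(32a_k)^2\le1$. There is an $S\in\mathcal S$ such that
\[
V_S(1/2+\eta)\gtrsim\eta^3\sum_{k:\,4a_k^2\le\eta}N_ka_k^4\qquad(0<\eta\le1/2).
\]
\end{proposition}

\begin{proof}
\emph{One tetrahedron.} We work first in $\R^3$. For $0<a\le1/32$ let
\[
P_a=\{(\pm a,0,a^2),\ (0,\pm a,-a^2)\}.
\]
These points have squared norm $\rho^2=a^2(1+a^2)$. Their convex hull is
\[
T_a=\{y:\ y_3/a^2+2|y_2|/a\le1,\ \ -y_3/a^2+2|y_1|/a\le1\}.
\]
It has volume $4a^4/3$ and contains $B(0,a^2/\sqrt{1+4a^2})$. If $r=1/2+\eta\le1$ and $\eta\ge4a^2$, then Lemma \ref{le:trap} applies with $t=1/2+2a^2$, and
\begin{equation}\label{eq:betazeta}
\eta/8\le\beta\le1/8,\qquad\zeta\ge a^4/4 .
\end{equation}

At $p=(a,0,a^2)$ put $\nu_p=(-a,0,1)/\sqrt{1+a^2}$. Define $\nu_p$ at the other vertices through the symmetries $y\mapsto(-y_1,y_2,y_3)$ and $y\mapsto(y_2,y_1,-y_3)$. For distinct vertices $p,p'$, the number $\|p'-p\|^2-2|\ip{p'-p}{\nu_p}|$ equals either
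\[
4a^2-\frac{4a^2}{\sqrt{1+a^2}}\qquad\text{or}\qquad2a^2+4a^4-\frac{2a^2}{\sqrt{1+a^2}} .
\]
Both are at least $a^4$. Consequently
\begin{equation}\label{eq:slack}
\|p'-(p\pm\nu_p)\|\ge\sqrt{1+a^4}\ge1+a^4/3 .
\end{equation}

Put $s=a^4/16$ and replace each vertex by the lens
\[
K_p=B\big(p+\sqrt{1-s^2}\,\nu_p,1\big)\cap B\big(p-\sqrt{1-s^2}\,\nu_p,1\big).
\]
This convex body contains $p$, lies in $B(p,s)$, and has volume $\gtrsim s^4$. Each $y\in\partial K_p$ lies on one of the two spheres, and so has an outer unit normal $\nu_y$ within $2s$ of $\nu_p$ or $-\nu_p$. The ball $\oB(y+\nu_y,1)$ misses $K_p$ by convexity. Its centre is within $3s$ of $p+\nu_p$ or $p-\nu_p$. Since $4s<a^4/3$, it misses the other three lenses by (\ref{eq:slack}).

\emph{Many tetrahedra.} In $[0,1]^2\times\{0\}$ choose $N_k$ squares of side $32a_k$ for each $k$, all with disjoint interiors. This can be done by taking dyadic squares in order of decreasing size. Translate the four lenses with parameter $a_k$ to the centre of each such square. Let $S_0$ be the closure of the union of all the lenses. It is compact and is the closure of its interior.

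Let $y$ be a boundary point of a lens with parameter $a$, and let $y'$ belong to a lens with parameter $a'$ in another square. Their horizontal distance $u$ is at least $14(a+a')$. Their heights are at most $2a^2$ and $2a'^2$ in absolute value, and the horizontal part of $\nu_y$ has length at most $2a$. Thus
\[
\ip{y'-y}{\nu_y}\le2au+2a^2+2a'^2<u^2/2\le\|y'-y\|^2/2 .
\]
So the open ball $\oB(y+\nu_y,1)$ misses every lens, and hence misses $S_0$. A point $y\in S_0$ that belongs to no lens has height zero and lies in the interior of no square. The same estimate applies to it with $a=0$ and $\nu_y=(0,0,1)$. Therefore $S_0$ satisfies (O).

\emph{Conclusion.} Let $S=S_0\times[-2,2]^{d-3}$. It satisfies (O) because both factors do, so $S\in\mathcal S$. For a square with centre $o$ and parameter $a$, where $4a^2\le\eta$, consider
\begin{equation}\label{eq:core}
(o+\beta T_a)\times[-1,1]^{d-3}.
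\end{equation}
These sets are disjoint from $S$ and from each other, and each has volume $\gtrsim\eta^3a^4$. Suppose that a ball $\oB((z,w),r)$ meets (\ref{eq:core}). Then $w\in[-2,2]^{d-3}$, and $\oB(z,r)$ meets $o+\beta T_a$. By Lemma \ref{le:trap} it contains a point $p\in o+P_a$, so the original ball contains $(p,w)\in S$. Hence (\ref{eq:core}) is contained in $C_r(S)$.
\end{proof}

Given $0<\eta\le1/2$, take the smallest $k\ge5$ with $4a_k^2\le\eta$, so that $a_k^2\asymp\eta$. Let $N_k=(32a_k)^{-2}$ and let all other $N_{k'}$ be zero. Call the resulting set $S^\eta$. Proposition \ref{pr:example} gives $V_{S^\eta}(1/2+\eta)\gtrsim\eta^4$, and Theorem \ref{th:bias} is proved. \qed

\subsection*{Proof of Theorem \ref{th:test}}

By monotonicity, the integral in (\ref{eq:dini}) over $[\eta_{m+1},\eta_m]$ is at most $C\eta_m^{-4}\mu(G(\eta_m))$. The integral over $[\eta_0,1/2]$ is at most $C$. So (\ref{eq:dini}) follows from Proposition \ref{pr:space}. It also shows that the condition on $\varphi$ is necessary.

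Conversely, assume that the integral of $\varphi(\eta)\eta^{-5}$ is finite. Since $\varphi$ is nondecreasing, $\sum_{k\ge5}\varphi(16a_k^2)a_k^{-8}<\infty$. For a large constant $K$ put
\[
N_k=1+\lfloor K\varphi(16a_k^2)a_k^{-10}\rfloor .
\]
Then $\sum_kN_ka_k^2<\infty$. After replacing finitely many $N_k$ by zero, we may apply Proposition \ref{pr:example}. For large $k$ and $4a_k^2\le\eta\le16a_k^2$ it gives
\[
V_S(1/2+\eta)\gtrsim N_ka_k^{10}\ge K\varphi(\eta).
\]
These intervals cover all small $\eta>0$. The implied constant does not depend on $K$, so a large enough $K$ gives the result. \qed

\subsection*{Proof of Theorem \ref{th:risk}}

Write $r=r_n$ and
\[
\epsilon_n=(nr^d)^{-2/(d+1)}\to0 .
\]
The first term on the right of (\ref{eq:risk}) equals $r\epsilon_n$. It is at least $n^{-2/(d+1)}$.

\emph{Upper bound.} By Theorem \ref{th:bias}, it suffices to prove $\E\mu(S\setminus S_n)\lesssim r\epsilon_n$. We follow the idea of unavoidable families from \cite{PR}, but apply it to unions of balls, so that no inner ball is needed. The families come from a net of convex bodies, as in Brunel's treatment \cite{Brunel} of the convex hull. We use Bronshtein's theorem \cite{Bronshtein}: for $0<\epsilon\le1$, the convex bodies in $B(0,2)\subset\R^d$ have an $\epsilon$-net in the Hausdorff distance with at most $\exp(C\epsilon^{-(d-1)/2})$ elements.

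First, $\partial S$ can be covered by $Cr^{1-d}$ balls of radius $r$. To see this, split it into at most $C$ pieces of diameter at most $1/2$, such that on each piece every $N(p)$ has an element within $1/4$ of a fixed unit vector $v$. For $p,p'$ in one piece, (O) gives
\[
|\ip{p'-p}{v}|\le\tfrac12\|p'-p\|^2+\tfrac14\|p'-p\|\le\tfrac12\|p'-p\| .
\]
So each piece is the graph of a $1$-Lipschitz function on a bounded subset of $v^\perp$, and the claim follows.

Tile $\R^d$ by cubes $J$ of diameter $r/2$. Let $U_J$ be the union of the open balls of radius $r$ that are centred in $J$ and miss the sample. Then $S\setminus S_n=\bigcup_J(S\cap U_J)$. Each of these balls contains $J$. Hence the cubes $J\subset S$ contribute at most $C\exp(-nr^d/C)=o(1/n)$ to the expected volume. Any other cube that can contribute is within distance $r$ of $\partial S$, and there are at most $Cr^{1-d}$ such cubes.

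Fix one of them, and use coordinates in which its centre is $0$ and $r=1$. Put $y^*=y/\|y\|^2$. For $\|c\|\le1/4$ and $y\ne0$,
\[
y\notin\oB(c,1)\quad\Longleftrightarrow\quad(1-\|c\|^2)\|y^*\|^2+2\ip{y^*}{c}\le1 .
\]
So if $U_J\ne\emptyset$, then $U_J\setminus\{0\}=\{y\ne0:\ y^*\notin K\}$ for a convex body $K$ with $B(0,4/5)\subset K\subset B(0,4/3)$. Enlarge each body of an $\epsilon_n$-net by $B(0,\epsilon_n)$. One of the resulting bodies $K'$ satisfies $K\subset K'\subset K+B(0,2\epsilon_n)$. The set $U'=\{y\ne0:\ y^*\notin K'\}$ is contained in $U_J$. The Jacobian of the inversion is bounded outside $B(0,4/5)$, so $\mu(U_J\setminus U')\le C\epsilon_n$.

In the original coordinates we have found a deterministic family of at most $\exp(C\epsilon_n^{-(d-1)/2})$ sets $U'$. If $U_J$ is nonempty, one of them is contained in $U_J$, and so misses the sample, and satisfies $\mu(U_J\setminus U')\le Cr^d\epsilon_n$. A set $U'$ with $\mu(U'\cap S)>u$ misses the sample with probability at most $e^{-n\delta u}$. Hence, for $u>0$,
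\[
\mathbb P\big(\mu(S\cap U_J)>Cr^d\epsilon_n+u\big)\le\exp\big(C\epsilon_n^{-(d-1)/2}-n\delta u\big).
\]
Integration gives $\E\mu(S\cap U_J)\lesssim r^d\epsilon_n+\epsilon_n^{-(d-1)/2}/n=2r^d\epsilon_n$. Summing over the $Cr^{1-d}$ cubes proves the upper bound.

\emph{Lower bound.} Put $\eta=r-r_*$. Let $S'$ be the set (\ref{eq:three}) if $d=2$. If $d\ge3$, let $S'=S^\eta$ when $\eta>0$, and $S'=\emptyset$ otherwise. Let $B_0$ be the closed unit ball centred at $(-5,0,\dots,0)$. It is at distance at least $3$ from $S'$, so $S=S'\cup B_0\in\mathcal S$. Let $P_X$ be uniform on $S$. Its density is $\asymp1$.

The first term is obtained as in \cite[Theorem 2]{PR}. Let $x\in B_0$ be at distance $u\in(0,r\epsilon_n)$ from $\partial B_0$, and let $v$ be the outward radial direction at $x$. The ball $\oB(x+(r-u)v,r)$ contains $x$. It meets $S$ only within a cap of height $2u$, whose volume is at most $Cr^{(d-1)/2}u^{(d+1)/2}\le C/n$. So $\mathbb P(x\notin S_n)\gtrsim1$, and integration over $x$ gives $\E\mu(S\setminus S_n)\gtrsim r\epsilon_n$.

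It remains to show that $\E\mu(S_n\setminus S)\gtrsim\eta^q$ when $\eta>0$ and
\begin{equation}\label{eq:regime}
n\eta^{q(d+1)/2}\ge K_0,
\end{equation}
where $K_0$ is a large constant. Indeed, in all other cases the second term of (\ref{eq:risk}) is at most a constant times the first.

Let $d=2$, so that (\ref{eq:regime}) reads $n\eta^3\ge K_0$. The tolerance of Lemma \ref{le:trap} is $\zeta\asymp\eta$. By (\ref{eq:cusp}), if $K_0$ is large, then with probability at least $1/2$ each of the three discs $B(p_i,\zeta)$ contains an observation. On this event every disc $\oB(z,r)$ that misses the sample has $\dist(z,P)\ge r-\zeta$. By Lemma \ref{le:trap}, $(\eta/4)T\subset S_n\setminus S$, and this triangle has area $\gtrsim\eta^2$.

Let $d\ge3$, so that (\ref{eq:regime}) reads $n\eta^{2d+2}\ge K_0$. Let $a$ be the parameter of $S^\eta$, and recall that $a^2\asymp\eta$. Put $m=\eta^{3-d}\ge1$. Divide $[-2,2]^{d-3}$ into $\asymp m$ congruent cubes of diameter at most $a^2/4$; for $d=3$ there is a single trivial cube. Fix one tetrahedron. The product of one of its lenses with one of these cubes has probability $\gtrsim a^{16}/m\asymp m\eta^{2d+2}$. So the probability that some such product misses the sample is at most $Cm\exp(-K_0m/C)$. This is at most $1/2$ if $K_0$ is large.

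Suppose that all these products contain observations, and that a ball $\oB((z,w),r)$ misses the sample and meets the set (\ref{eq:core}) of this tetrahedron. Then $w\in[-2,2]^{d-3}$. For each vertex $p$ there is an observation $(p',w')$ with $\|p'-p\|\le a^4/16$ and $\|w'-w\|\le a^2/4$. By (\ref{eq:betazeta}),
\[
\|z-p\|\ge\sqrt{r^2-a^4/16}-a^4/16\ge r-3a^4/16\ge r-\zeta .
\]
This contradicts Lemma \ref{le:trap}. Thus each set (\ref{eq:core}) lies in $S_n\setminus S$ with probability at least $1/2$. These sets are disjoint and their total volume is $\gtrsim\eta^4$, which proves the lower bound. \qed

\end{document}
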